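\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Feasible Last Iterates in Non-Convex Constrained Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness and safety requirements are commonly imposed on neural networks by running stochastic gradient descent--ascent on a Lagrangian and keeping the last iterate. Existing guarantees for non-convex problems do not cover this practice. They randomize over iterates, assume that the Lagrangian is minimized globally, or change the algorithm. We show that the unmodified algorithm works when its primal step size $\alpha$ is small relative to its dual step size $\eta$. From a feasible start, and under a constraint qualification that holds generically, with high probability the multipliers stay bounded and \emph{every} iterate violates the constraints by $O(\sqrt{\alpha/\eta})$. This order is tight. No convexity, universality, penalty term or clipping is needed. The models approach the KKT points, even though the multipliers may oscillate forever. If, in addition, approximate stationary points of the unconstrained weighted losses are near-optimal, then the last iterate is nearly as good as the best randomized predictor. A warm-up of the constraint level then makes it exactly feasible from any initialization.
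\end{abstract}

\section{Introduction}

Learned models are increasingly required to be fair, robust or safe as well as accurate. Constrained learning writes such specifications as inequalities on expected losses and attacks the resulting problem through its Lagrangian \citep{agarwal18,kearns,cotter,chamon20,chamon23}. Because the problem is not convex, the general algorithmic guarantees of this theory concern a randomized predictor that draws a model from the training trajectory. In applications, only the last model is kept.

\citet{elenter} set out to explain why this works. They assume that the objective is strongly convex and the constraints are convex as functionals of the predictor, and that the model class approximates a convex function class within $\nu$. Under further regularity conditions, they prove that every Lagrangian minimizer at an optimal multiplier violates the constraints by $O(\sqrt\nu)$, with a similar bound at the best dual iterate. Later work treats augmented Lagrangians \citep{alcole}, pointwise constraints \citep{boero26} and non-convex losses over universal classes \citep{rahimi}. These results describe global minimizers of a Lagrangian. The algorithm used in practice takes a single stochastic gradient step between dual updates, and it too has been observed to return feasible models \citep{barthakur}.

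That algorithm goes back to \citet{ahu}, and its known defects seem to rule out a general theorem. Its iterates move in and out of the feasible set, and a constrained minimizer can be an unstable equilibrium for every choice of step sizes \citep{platt,ramirez}. The usual response is to change the method, using penalty or proportional terms \citep{sohrabi,ramirez}, barriers \citep{usmanova}, switching rules \citep{huang} or proximal outer loops \citep{fatkhullin}. The closest positive result is due to \citet{lin20,lin24}; see also \citet{bot}. It says that if the dual variable is projected onto a bounded set and moves faster than the primal one, then a randomly drawn iterate is nearly stationary in expectation. It does not show that the multipliers stay bounded by themselves, or that any given iterate is feasible. For convex problems, bounded multipliers are known, together with bounds on the \emph{time-averaged} constraint values \citep{nedic,yu}.

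We prove that the multipliers need not converge for the model to do so. With fast dual steps, the oscillation is confined to a layer of width $\sqrt{\alpha/\eta}$ around the feasible set, whatever the sign of the curvature (Theorem~\ref{thm:feas}). This width cannot be improved (Proposition~\ref{prop:lower}). Inside the layer, the models approach the KKT points, and they are attracted even to local solutions that are unstable as primal--dual pairs (Theorem~\ref{thm:kkt}). Finally, when the unconstrained weighted losses have no bad stationary points, the last iterate competes with every randomized predictor (Theorem~\ref{thm:opt}). To our knowledge, these are the first guarantees of feasibility at every iterate, and of last-iterate convergence, for the unmodified method on general non-convex stochastic problems.

\section{Constrained Learning}

\subsection{Risk minimization under constraints}

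Let $\Theta\subseteq\R^p$ be closed and convex, let $f_\theta$ be a model, and let $\ell_0(\theta),\dots,\ell_m(\theta)$ be expected losses of $f_\theta$. We consider
\begin{equation}\tag{$P$}\label{P}
P^\star=\inf_{\theta\in\Theta}\ \ell_0(\theta)\qquad\text{s. to }\quad \ell_i(\theta)\le0,\quad i=1,\dots,m.
\end{equation}
The expectations may be over a population or a training set. We write $\ell=(\ell_1,\dots,\ell_m)$ and
\[
c(\theta)=\max_{1\le i\le m}\ell_i(\theta),\qquad \cS(b)=\{\theta\in\Theta:c(\theta)\le b\},
\]
so that $c$ is the largest constraint value and $\cS(0)$ is the feasible set.

\paragraph{Example 2.1: Counterfactual fairness.}
In the running example of \citet{elenter}, $f_\theta$ is a sigmoid network that outputs class probabilities and $\ell_0$ is the cross-entropy. The constraints are
$\ell_i(\theta)=\E\,D_{\rm KL}\big(f_\theta(x)\,\Vert\,f_\theta(x^{(i)})\big)-\kappa$,
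where $x^{(i)}$ is $x$ with one protected attribute changed and $\kappa>0$ is a tolerance. These functions are not convex in $\theta$. A network whose last layer is zero has constant output, so it is feasible.

\subsection{Learning with primal--dual steps}

Define the Lagrangian, the dual function and the dual value by
\[
L(\theta,\lambda)=\ell_0(\theta)+\lambda^T\ell(\theta),\qquad g(\lambda)=\inf_{\theta\in\Theta}L(\theta,\lambda),\qquad D^\star=\sup_{\lambda\succeq0}g(\lambda).
\]
A randomized predictor is a distribution $\pi$ on $\Theta$, and it is feasible if $\E_\pi\ell\preceq0$. In that case $g(\lambda)\le\E_\pi L(\theta,\lambda)\le\E_\pi\ell_0$ for all $\lambda\succeq0$. Hence a model with objective close to $D^\star$ competes with every feasible predictor, randomized or not.

Dual ascent minimizes $L(\cdot,\lambda)$ before each update of $\lambda$. Algorithm~\ref{alg} replaces that minimization by one gradient step. The \emph{standard algorithm} has $b_t\equiv0$. Nonzero levels $b_t$ are used only to handle arbitrary initializations and to obtain exact feasibility. The clock starts at an integer $t_0$, which offsets the step size schedule.

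\begin{algorithm}[h]
\caption{Primal--Dual Constrained Learning}\label{alg}
\begin{algorithmic}[1]
\State \emph{Inputs}: $\theta_{t_0}\in\Theta$, deterministic step sizes $\alpha_t,\eta_t>0$ and levels $b_t$.
\State \emph{Initialize}: $\lambda_{t_0}=0$.
\For{$t=t_0,t_0+1,\dots$}
\State From one batch, compute estimates $\hat\ell_{t,i}$ of $\ell_i(\theta_t)$ and $\hat v_{t,i}$ of $\nabla\ell_i(\theta_t)$.
\State $\theta_{t+1}=\Pi_\Theta\big[\theta_t-\alpha_t\big(\hat v_{t,0}+\sum_{i=1}^m\lambda_{t,i}\hat v_{t,i}\big)\big]$
\State $\lambda_{t+1,i}=\big[\lambda_{t,i}+\eta_t(\hat\ell_{t,i}-b_t)\big]_+$ for $i=1,\dots,m$
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis is organized around two combinations of the step sizes,
\[
h_t=\sqrt{\alpha_t/\eta_t}\qquad\text{and}\qquad\gamma_t=\sqrt{\alpha_t\eta_t}.
\]
Dual ascent is emulated by taking $h_t$ large, as in two-timescale schemes with slow multipliers \citep{borkar}. We take $h_t$ small.

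\section{Feasible Iterates of Constrained Learning Problems}

Our first assumption is the usual setting of stochastic gradient methods.

\begin{assumption}\label{as:reg}
For $i=0,\dots,m$, on $\Theta$ we have $|\ell_i|\le1$ and $\|\nabla\ell_i\|\le1$, and $\nabla\ell_i$ is $\beta$-Lipschitz with $\beta\ge1$. Given the past, the estimates in Algorithm~\ref{alg} are unbiased, with $|\hat\ell_{t,i}|\le1$ and $\|\hat v_{t,i}\|\le1$.
\end{assumption}

The unit bounds are a normalization. Dividing all losses by a constant and multiplying both step sizes by it changes neither the standard iterates nor $h_t$. Estimates from the same batch may be arbitrarily correlated.

Let $N_\Theta(\theta)$ be the normal cone of $\Theta$ at $\theta$, and put $|v|_\theta=\dist(0,v+N_\Theta(\theta))$. In the interior of $\Theta$ this is $\|v\|$. The second assumption says that, near the boundary of the feasible set, the worst constraints can be decreased together.

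\begin{assumption}\label{as:cq}
There are $\sigma\in(0,1]$, $\bar s>0$ and $\bar b\in[0,1]$ such that $\big|\sum_{i=1}^mw_i\nabla\ell_i(\theta)\big|_\theta\ge\sigma$ whenever $\theta\in\Theta$ satisfies $-\bar s<c(\theta)\le\bar b+\bar s$ and $w$ is a probability vector supported on $\{i\ge1:\ell_i(\theta)=c(\theta)\}$.
\end{assumption}

The standard algorithm needs only $\bar b=0$. The assumption is then a uniform Mangasarian--Fromovitz condition, and it allows linearly dependent constraints. We use it through the following classical error bound \citep[cf.][]{aze}.

\begin{lemma}\label{lem:eb}
Under Assumptions~\ref{as:reg}--\ref{as:cq}, if $b\ge-\bar s$ and $c(\theta)\le\bar b+\bar s$, then $\cS(b)\neq\emptyset$ and $\dist(\theta,\cS(b))\le[c(\theta)-b]_+/\sigma$.
\end{lemma}

For networks trained on a finite sample, Assumption~\ref{as:cq} fails only in exceptional cases. The next statement is a version of an observation of \citet{bhp}.

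\begin{proposition}\label{prop:generic}
Let $\Theta$ be compact and convex, and let $\ell_1,\dots,\ell_m$ be continuously differentiable. Suppose all are definable in one o-minimal structure. Then for all but finitely many $\kappa\in\R$, the constraints $\ell_i-\kappa\le0$ satisfy Assumption~\ref{as:cq} with $\bar b=0$ and some $\sigma,\bar s>0$.
\end{proposition}

Functions built from finitely many arithmetic operations, exponentials and logarithms are definable. Thus Example~2.1, on a finite sample and with weights in a ball, satisfies both assumptions after normalization. This holds for every depth, width and data set, and for all but finitely many tolerances.

\subsection{Near-feasibility of every iterate}

Put $\bar r=\min\{\sigma/(36\beta),\,\bar s/7\}$. We first show that the iterates follow any tolerance $r_t$ that is neither too small nor too quickly varying.

\begin{proposition}\label{prop:funnel}
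Let Assumptions~\ref{as:reg}--\ref{as:cq} hold, and fix $\delta\in(0,1/2]$ and $0\le t_0<T\le\infty$. Let $h_t$ be nonincreasing, and let $r_t\le\bar r$ be a deterministic nonincreasing sequence. Suppose that, up to time $T$,
\begin{gather}
r_t\ge\max\Big\{\frac{16\,h_t}{\sigma^2},\ \frac{30}{\sigma}\sqrt{m\gamma_t\log\tfrac{t+2}{\delta}}\Big\},\qquad -6r_t\le b_t\le\bar b,\label{eq:size}\\
\max\Big\{1-\frac{h_{t+1}}{h_t},\ 1-\frac{r_{t+1}}{r_t},\ \frac{|b_{t+1}-b_t|}{\sigma r_t}\Big\}\le\frac{\sigma^2\gamma_t}{2000}.\label{eq:slow}
\end{gather}
If $c(\theta_{t_0})\le b_{t_0}+\sigma r_{t_0}$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:funnel}
c(\theta_t)\le b_t+6r_t\quad\text{and}\quad\|\lambda_t\|\le 6r_t/h_t\qquad\text{for all }t_0\le t\le T.
\end{equation}
\end{proposition}

Choosing $r_t$ for the usual schedules gives the main result of this section.

\begin{tcolorbox}
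\begin{theorem}\label{thm:feas}
Run the standard algorithm under Assumptions~\ref{as:reg}--\ref{as:cq}, and let $\delta\in(0,1/2]$.

\smallskip
(a) Let $\alpha_t=t^{-a}$ and $\eta_t=t^{-a'}$ with $0<a'<a\le1$. Let $\theta_{t_0}$ be feasible, with $t_0$ large enough in terms of $a,a',m,\beta,\sigma,\bar s,\delta$. With probability at least $1-\delta$, we have $\limsup_tc(\theta_t)\le0$ and, if also $a<3a'$,
\begin{equation}\label{eq:main}
\max_{1\le i\le m}\ell_i(\theta_t)\le\frac{96}{\sigma^2}\sqrt{\frac{\alpha_t}{\eta_t}}\quad\text{and}\quad\|\lambda_t\|\le\frac{96}{\sigma^2}\qquad\text{for all }t\ge t_0 .
\end{equation}

(b) Let the step sizes be constant, $t_0=0$ and $T<\infty$. Suppose $c(\theta_0)\le\sigma\bar r$ and
\[
r:=\max\Big\{\frac{16}{\sigma^2}\sqrt{\frac\alpha\eta},\ \frac{30}{\sigma}(\alpha\eta)^{1/4}\sqrt{m\log\tfrac{T+2}\delta}\Big\}\le\bar r .
\]
With probability at least $1-\delta$, $\ c(\theta_t)\le6\max\big\{r,\ \bar r\,e^{-\sigma^2\sqrt{\alpha\eta}\,t/2000}\big\}$ for all $t\le T$.
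\end{theorem}
\end{tcolorbox}

The bound \eqref{eq:main} holds at all times simultaneously, so training can be stopped by any rule. It tends to zero for a fixed architecture, and it does not involve the duality gap or the number of parameters. The curvature $\beta$ and the number of constraints enter only through $t_0$. Part (b) shows that the start may be infeasible by an amount that does not depend on the step sizes. If every batch is fresh, the $\ell_i$ are population risks, and the bounds already include the estimation error.

\begin{remark}\label{rem:robust}
Proposition~\ref{prop:funnel} and Theorem~\ref{thm:feas} also hold when $\hat\ell_{t,i}$ is an unbiased estimate at $\theta_{t+1}$, as in alternating updates. With $\bar r$ halved, they allow the gradient estimates a constant bias of norm up to $\sigma/24$. This covers rate constraints that are smooth in expectation, when the primal step uses a sufficiently accurate surrogate as in \citet{cotter}. The guarantee then concerns the true rates.
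\end{remark}

\subsection{Proof sketch}

We describe the argument in continuous time, with $b=0$ and without noise. Complete proofs are in the appendix. In terms of $y=h\lambda$, Algorithm~\ref{alg} takes steps of length $\gamma$ along
\[
\dot\theta=-h\nabla\ell_0(\theta)-\textstyle\sum_iy_i\nabla\ell_i(\theta),\qquad \dot y=\ell(\theta),\qquad y\succeq0 .
\]
Thus fast dual steps turn the objective into a small perturbation of a feasibility problem.

\subsubsection{Dissipation by the multipliers}

Let $d$ be the distance from $\theta$ to the \emph{shrunken} feasible set $\cS(-s)$, where $s=\sigma r$, and let $U^2=d^2+\|y\|^2$. Comparing $\theta$ with its nearest point in that set gives
\[
\tfrac{\mathrm d}{\mathrm dt}\tfrac12U^2\le hd-\|y\|_1\big(s-\tfrac\beta2d^2\big).
\]
In convex problems, a fixed strictly feasible point produces a similar drift \citep{nedic,yu}. Here the point moves with $\theta$ and its margin is matched to the size of the oscillation. When $d$ is of order $r$, the gain $s$ is of first order and the loss from non-convexity is of second order.

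\subsubsection{Transfer from the violation to the multipliers}

The inequality above gives nothing when $y$ is small and $d$ is large. In that case, however, some multiplier is growing. We record this with a cross term, as in hypocoercivity arguments \citep{villani}. The function $\psi=[\max_i(y_i+\ell_i(\theta)+s)]_+$ satisfies $\psi\le\sqrt2\,U$ and $\dot\psi\ge\sigma d-s-h-2\|y\|_1$. Consequently, $\frac12U^2-\frac s8\psi$ decreases at a definite rate on the shell $4r\le U\le6r$. An exponential drift bound in the style of \citet{hajek} shows that the noisy iterates do not cross this shell.

\section{Last Iterate Convergence}

We now fix the schedule
\begin{equation}\label{eq:sched}
\alpha_t=t^{-4/5},\qquad\eta_t=t^{-2/5},\qquad r_t=16\,\sigma^{-2}\,t^{-1/5},
\end{equation}
and consider two ways of running Algorithm~\ref{alg}.
\begin{itemize}
\item[(S)] \emph{Standard}: $\theta_{t_0}$ is feasible and $b_t\equiv0$.
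\item[(W)] \emph{Warm-up}: $\theta_{t_0}\in\Theta$ is arbitrary and $b_t=\max\{2-t/t_0,\,-6r_t\}$.
\end{itemize}
The warm-up begins with vacuous constraints and ends with slightly tightened ones. Tightening is familiar from online convex optimization \citep{mahdavi}.

A point $\theta$ is a \emph{KKT point} if it is feasible and some $\mu\succeq0$ satisfies $\mu^T\ell(\theta)=0$ and $|\nabla_\theta L(\theta,\mu)|_\theta=0$. Convergence to such points needs no further assumption.

\begin{theorem}\label{thm:kkt}
Let Assumptions~\ref{as:reg}--\ref{as:cq} hold, let $\delta\in(0,1/2]$, and run (S) with \eqref{eq:sched}.

(a) If $t_0$ is large enough, then with probability at least $1-\delta$, \eqref{eq:main} holds and every limit point of $(\theta_t)$ is a KKT point.

(b) Let $\theta^\star$ be a strict local minimizer of \eqref{P} and an isolated KKT point. It has a neighborhood such that, for all large $t_0$ and every feasible start in that neighborhood, $\theta_t\to\theta^\star$ with probability at least $1-\delta$.
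\end{theorem}

Global optimality requires a condition on the landscape, even without constraints. Analyses of dual ascent postulate an oracle that minimizes each Lagrangian within some error, on the grounds that gradient methods do well on unconstrained problems. We assume instead that approximate stationarity implies approximate optimality for those problems.

\begin{assumption}\label{as:train}
There are $K\ge1$ and $\rho\ge0$ such that, for all $\theta\in\Theta$ and $\lambda\succeq0$,
\begin{equation}\label{eq:dom}
L(\theta,\lambda)\le g(\lambda)+K\,|\nabla_\theta L(\theta,\lambda)|_\theta+\rho\,(1+\|\lambda\|_1).
\end{equation}
Moreover, some randomized predictor $\pi$ has $\E_\pi\ell_i\le-\xi$ for $i=1,\dots,m$, where $\xi>0$ and $\xi\ge2\rho$.
\end{assumption}

With $\rho=0$, \eqref{eq:dom} is the gradient domination property known from policy optimization \citep{agarwal21} and hidden convexity \citep{fatkhullin}. The next proposition gives two sufficient conditions.

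\begin{proposition}\label{prop:suff}
(a) Let Assumption~\ref{as:reg} hold with $\Theta$ compact. Suppose that every stationary point over $\Theta$ of every convex combination of $\ell_0,\dots,\ell_m$ has value within $\rho'$ of the minimum. Then for each $\rho>\rho'$, \eqref{eq:dom} holds with some $K$.

(b) Let $\ell_i(\theta)=\mathcal L_i(f_\theta)$, where $\theta\mapsto f_\theta\in L^2$ is differentiable and the $\mathcal L_i$ are convex, differentiable and $M$-Lipschitz on $L^2$. Suppose that for all $\theta,\theta'\in\Theta$ some $v$ in the tangent cone of $\Theta$ at $\theta$ satisfies $\|v\|\le K$ and $\|f_\theta+Df_\theta\,v-f_{\theta'}\|_{L^2}\le\nu$. Then \eqref{eq:dom} holds with $\rho=M\nu$.
\end{proposition}

Condition (b) is an analogue, for the linearized model, of the near-universality used by \citet{elenter}. It does not follow from their assumption. Assumption~\ref{as:train} also supplies the constraint qualification.

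\begin{lemma}\label{lem:train}
Assumptions~\ref{as:reg} and~\ref{as:train} imply Assumption~\ref{as:cq} with $\sigma=\xi/(4K)$, $\bar s=\xi/4$ and $\bar b=1$. They also imply $g(\lambda)+\rho(1+\|\lambda\|_1)\le D^\star+3\rho/\xi$ for all $\lambda\succeq0$.
\end{lemma}

\begin{tcolorbox}
\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{as:reg} and~\ref{as:train} hold, and let $\delta\in(0,1/2]$. Run (S) or (W) with \eqref{eq:sched}, $\sigma=\xi/(4K)$, and $t_0$ large enough in terms of $m,\beta,K,\xi,\delta$. With probability at least $1-\delta$, for all $t\ge t_0$,
\begin{equation}\label{eq:opt}
\ell_0(\theta_t)\le D^\star+\frac{3\rho}{\xi}+C\Big(\frac{\log(t/\delta)}{t^{1/5}}+\frac{t_0}t\Big),
\end{equation}
where $C$ depends only on $m,\beta,K,\xi$. On the same event, \eqref{eq:main} holds under (S), and under (W) every iterate with $t\ge3t_0$ is exactly feasible.
\end{theorem}
\end{tcolorbox}

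Hence randomization can improve on a late iterate by at most $3\rho/\xi$, up to a vanishing term. The losses need not be convex in the prediction. In the setting of Proposition~\ref{prop:suff}(b), the approximation error costs $O(\nu)$ in the objective and nothing in feasibility. For comparison, the bounds of \citet{elenter} for Lagrangian minimizers are of order $\sqrt\nu$ in both.

The proofs follow the Moreau envelope of an exact penalty function, as in \citet{davis} and \citet{lin20}. The penalty appears only in the analysis. We also compare the current iterate with an average of earlier ones, an idea from the last-iterate analysis of subgradient methods \citep{shamir,zamani}.

\section{Analytical Validation}

Two scalar problems show that the feasibility bound is tight and that convergence of the model does not rest on convergence of the multipliers. In both, $\Theta=[-1,1]$ and the only constraint is $\ell_1(\theta)=\theta$. The first has $\ell_0(\theta)=-\theta$. It is a linear program with optimal multiplier $1$, and it satisfies all of our assumptions with $\rho=0$.

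\begin{proposition}\label{prop:lower}
Run the standard algorithm on this problem without noise, from $\theta_{t_0}=0$. Suppose that $\sum_t\alpha_t=\sum_t\eta_t=\infty$, $\alpha_t\eta_t\le1$, and $h_t$ is monotone. Then, for infinitely many $t$,
\[
\ell_1(\theta_t)\ge\tfrac12\min\{1,h_{t_0}\}\min\{1,h_t/h_{t_0}\}.
\]
If $h_t$ is nonincreasing, then $\lambda_t$ does not converge to the optimal multiplier.
\end{proposition}

For the schedules of Theorem~\ref{thm:feas}(a), this lower bound equals $\frac12\sqrt{\alpha_t/\eta_t}$, which matches \eqref{eq:main} up to a constant. For $a\le a'$ it does not tend to zero. Therefore, among power schedules with exponents in $(0,1]$, \emph{asymptotic feasibility of the last iterate is guaranteed if and only if $\alpha_t/\eta_t\to0$}.

The second problem has $\ell_0(\theta)=-\theta/2-\theta^2/8$. Its only KKT point is $\theta^\star=0$, with multiplier $1/2$. Every Lagrangian is strictly concave, so dual ascent only returns the infeasible point $1$ or the suboptimal point $-1$. The linearization of Algorithm~\ref{alg} at $(0,1/2)$ has determinant $1+\alpha/4+\alpha\eta>1$, so this equilibrium is unstable for all constant step sizes. Nevertheless, Theorem~\ref{thm:kkt} gives $\theta_t\to0$ with high probability from every feasible start.

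\section{Conclusion}

We analyzed stochastic gradient descent--ascent on the ordinary Lagrangian of a non-convex learning problem. The ratio of its step sizes controls the violation at every iterate. Its models approach the KKT points, and when unconstrained training has no bad stationary points they make randomization unnecessary.

The results have limits. Equality constraints violate Assumption~\ref{as:cq}, and we do not treat momentum, adaptive step sizes or nonsmooth risks. Without the warm-up, the start must be nearly feasible. Global optimality is conditional on Assumption~\ref{as:train}. The constants are conservative, and we do not claim that the exponent $1/5$ in \eqref{eq:opt} is the best possible.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2018)]{agarwal18} A. Agarwal, A. Beygelzimer, M. Dud\'ik, J. Langford, and H. Wallach. A reductions approach to fair classification. \emph{ICML}, 2018.
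\bibitem[Agarwal et al.(2021)]{agarwal21} A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem[Arrow et al.(1958)]{ahu} K. Arrow, L. Hurwicz, and H. Uzawa. \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.
\bibitem[Az\'e and Corvellec(2004)]{aze} D. Az\'e and J.-N. Corvellec. Characterizations of error bounds for lower semicontinuous functions on metric spaces. \emph{ESAIM: COCV}, 2004.
\bibitem[Barthakur and Chamon(2025)]{barthakur} A. Barthakur and L. Chamon. Learning with statistical equality constraints. arXiv:2511.14320, 2025.
\bibitem[Boero et al.(2025)]{alcole} I. Boero, I. Hounie, and A. Ribeiro. AL-CoLe: Augmented Lagrangian for constrained learning. arXiv:2510.20995, 2025.
\bibitem[Boero et al.(2026)]{boero26} I. Boero, J. Nixon, and A. Ribeiro. Learning samples importance: Parameterizing dual variables in everywhere learning. arXiv:2609.36310, 2026.
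\bibitem[Bolte et al.(2007)]{bdls} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 2007.
\bibitem[Bolte et al.(2018)]{bhp} J. Bolte, A. Hochart, and E. Pauwels. Qualification conditions in semialgebraic programming. \emph{SIAM J. Optim.}, 2018.
\bibitem[Borkar(2005)]{borkar} V. Borkar. An actor-critic algorithm for constrained Markov decision processes. \emph{Systems \& Control Letters}, 2005.
\bibitem[Bo\c{t} and B\"ohm(2023)]{bot} R. Bo\c{t} and A. B\"ohm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. \emph{SIAM J. Optim.}, 2023.
\bibitem[Chamon and Ribeiro(2020)]{chamon20} L. Chamon and A. Ribeiro. Probably approximately correct constrained learning. \emph{NeurIPS}, 2020.
\bibitem[Chamon et al.(2023)]{chamon23} L. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro. Constrained learning with non-convex losses. \emph{IEEE Trans. Inf. Theory}, 2023.
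\bibitem[Cotter et al.(2019)]{cotter} A. Cotter, H. Jiang, M. Gupta, S. Wang, T. Narayan, S. You, and K. Sridharan. Optimization with non-differentiable constraints with applications to fairness, recall, churn, and other goals. \emph{JMLR}, 2019.
\bibitem[Davis and Drusvyatskiy(2019)]{davis} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
\bibitem[Elenter et al.(2024)]{elenter} J. Elenter, L. Chamon, and A. Ribeiro. Near-optimal solutions of constrained learning problems. \emph{ICLR}, 2024.
\bibitem[Fatkhullin et al.(2025)]{fatkhullin} I. Fatkhullin, N. He, G. Lan, and F. Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626, 2025.
\bibitem[Hajek(1982)]{hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 1982.
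\bibitem[Huang and Lin(2023)]{huang} Y. Huang and Q. Lin. Oracle complexity of single-loop switching subgradient methods for non-smooth weakly convex functional constrained optimization. \emph{NeurIPS}, 2023.
\bibitem[Kearns et al.(2018)]{kearns} M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. \emph{ICML}, 2018.
\bibitem[Lin et al.(2020)]{lin20} T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020.
\bibitem[Lin et al.(2024)]{lin24} T. Lin, C. Jin, and M. Jordan. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. arXiv:2408.11974, 2024.
\bibitem[Mahdavi et al.(2012)]{mahdavi} M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: Online convex optimization with long term constraints. \emph{JMLR}, 2012.
\bibitem[Nedi\'c and Ozdaglar(2009)]{nedic} A. Nedi\'c and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. \emph{SIAM J. Optim.}, 2009.
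\bibitem[Platt and Barr(1987)]{platt} J. Platt and A. Barr. Constrained differential optimization. \emph{NeurIPS}, 1987.
\bibitem[Rahimi et al.(2026)]{rahimi} H. S. Rahimi, S. Pougkakiotis, and D. Kalogerias. Constrained learning with universally learnable concept classes. arXiv:2608.08414, 2026.
\bibitem[Ramirez and Lacoste-Julien(2025)]{ramirez} J. Ramirez and S. Lacoste-Julien. Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise. arXiv:2509.22500, 2025.
\bibitem[Shamir and Zhang(2013)]{shamir} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem[Sohrabi et al.(2024)]{sohrabi} M. Sohrabi, J. Ramirez, T. Zhang, S. Lacoste-Julien, and J. Gallego-Posada. On PI controllers for updating Lagrange multipliers in constrained optimization. \emph{ICML}, 2024.
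\bibitem[Usmanova et al.(2024)]{usmanova} I. Usmanova, Y. As, M. Kamgarpour, and A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. \emph{JMLR}, 2024.
\bibitem[Villani(2009)]{villani} C. Villani. Hypocoercivity. \emph{Memoirs of the AMS}, 2009.
\bibitem[Yu et al.(2017)]{yu} H. Yu, M. Neely, and X. Wei. Online convex optimization with stochastic constraints. \emph{NeurIPS}, 2017.
\bibitem[Zamani and Glineur(2023)]{zamani} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Additional definitions}

Unmarked norms are Euclidean. Let $\mathcal F_t$ be the history before the batch at time $t$ is drawn, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Ties among nearest points or maximizing indices are broken lexicographically, so these choices are measurable. We use three standard facts.

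\emph{Optimality for a maximum.} Let $F=\max_jF_j$ for finitely many $C^1$ functions, and let $H$ be finite and convex. If $z$ is a local minimizer of $F+H$ over $\Theta$, then $0\in\sum_jw_j\nabla F_j(z)+\partial H(z)+N_\Theta(z)$ for a probability vector $w$ supported on the maximizing indices.

\emph{Hoeffding's lemma and Ville's inequality.} A centered random variable $\chi$ with values in an interval of length $J$ has $\E e^{\vartheta\chi}\le e^{\vartheta^2J^2/8}$. A nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.

\emph{Azuma's inequality.} Let $\zeta_k$ be martingale differences with $|\zeta_k|\le J$, and let $\omega_k$ be deterministic. With probability at least $1-\delta'$, all partial sums of $\sum_k\omega_k\zeta_k$ are at most $J(2\log(1/\delta')\sum_k\omega_k^2)^{1/2}$.

\subsection{Proof of Lemma~\ref{lem:eb}: Distance to the feasible set}

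We may assume $c(\theta)>b$. Fix $0<\sigma'<\sigma$, and let $z$ minimize the coercive function $[c(z)-b]_++\sigma'\|z-\theta\|$ over $\Theta$. Comparing with $\theta$ gives $c(z)\le c(\theta)$ and $\sigma'\|z-\theta\|\le c(\theta)-b$.

If $c(z)>b$, then $z$ locally minimizes $c+\sigma'\|\cdot-\theta\|$. Some probability vector $w$ on the maximizing indices then has $|\sum_iw_i\nabla\ell_i(z)|_z\le\sigma'$, contrary to Assumption~\ref{as:cq}. Hence $z\in\cS(b)$. Letting $\sigma'\uparrow\sigma$ finishes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:generic}: Generic regularity}

A lower semicontinuous definable function $\R^p\to\R\cup\{+\infty\}$ has finitely many Clarke critical values \citep[Corollary 9]{bdls}. Apply this to the function equal to $c$ on $\Theta$ and to $+\infty$ elsewhere, and let $\kappa$ be a value that is not critical.

Suppose the assumption fails with $\sigma=\bar s=1/n$ for every $n$. There are then $\theta_n\in\Theta$ with $c(\theta_n)\to\kappa$, and probability vectors $w^n$ on the maximizing indices, such that $|\sum_iw_i^n\nabla\ell_i(\theta_n)|_{\theta_n}\to0$. Let $(\theta,w)$ be a limit point. Then $c(\theta)=\kappa$ and $w$ is supported on the maximizing indices at $\theta$. Since $N_\Theta$ has closed graph, $0\in\sum_iw_i\nabla\ell_i(\theta)+N_\Theta(\theta)$. So $\kappa$ is critical, a contradiction.\qed

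\subsection{Proof of Lemma~\ref{lem:drift}: One-step drift}

Assume the hypotheses of Proposition~\ref{prop:funnel}. Put $B=2\sqrt m$ and define
\begin{gather*}
s_t=\sigma r_t,\qquad y_t=h_t\lambda_t,\qquad d_t=\dist(\theta_t,\cS(b_t-s_t)),\qquad U_t=\sqrt{d_t^2+\|y_t\|^2},\\
\psi_t=\Big[\max_{1\le i\le m}\big(y_{t,i}+\ell_i(\theta_t)-b_t+s_t\big)\Big]_+,\qquad X_t=\frac1{r_t^2}\Big(\frac12U_t^2-\frac{s_t}8\psi_t\Big).
\end{gather*}
We have $b_t-s_t\ge-7r_t\ge-\bar s$, so the sets $\cS(b_t-s_t)$ are nonempty by Lemma~\ref{lem:eb} applied at $\theta_{t_0}$. Since the $\ell_i$ are $1$-Lipschitz,
\begin{equation}\label{eq:cd}
c(\theta_t)\le b_t-s_t+d_t .
\end{equation}
Thus $0\le\psi_t\le\sqrt2\,U_t$, and $\frac12(U_t/r_t)^2-\frac15U_t/r_t\le X_t\le\frac12(U_t/r_t)^2$. In particular,
\begin{equation}\label{eq:XU}
X_t\le16\ \Longrightarrow\ U_t\le6r_t,\qquad\qquad X_t>8\ \Longrightarrow\ U_t>4r_t .
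\end{equation}

\begin{lemma}\label{lem:drift}
For $t<T$ there is an $\mathcal F_{t+1}$-measurable $\chi_t$ with $\E_t\chi_t=0$ that, given $\mathcal F_t$, lies in an interval of length $18\gamma_tB/r_t$, and such that on $\{X_t\le16\}$,
\[
X_{t+1}\le X_t+\frac{\sigma^2\gamma_t}{16}\Big(3-\frac{U_t}{r_t}\Big)+\chi_t\le X_t+1 .
\]
\end{lemma}

\begin{proof}
Set $\chi_t=0$ on $\{X_t>16\}$. Now assume $X_t\le16$, so that $U_t\le6r_t$, and drop the index $t$. Let $\hat u_i=\hat\ell_i-b$ and $w=h+\|y\|_1$. From \eqref{eq:size} and $r\le1/36$ we obtain
\begin{equation}\label{eq:small}
h\le\frac{\sigma s}{16},\qquad\|\hat u\|\le B,\qquad w\le B,\qquad\frac{\gamma B^2}{r^2}\le\frac{\sigma^2}{225},\qquad\gamma\le\frac{\gamma B}r\le10^{-4}\sigma^2 .
\end{equation}
We use the means of the estimates only through the following inequalities, for $i\ge1$ and $z\in\Theta$ with $\|z-\theta\|\le6r$:
\begin{equation}\label{eq:robust}
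|\E_t\hat\ell_i-\ell_i(\theta)|\le\frac s{10},\qquad\ell_i(\theta)+\langle\E_t\hat v_i,z-\theta\rangle\le\ell_i(z)+\frac s2 .
\end{equation}
They hold under Assumption~\ref{as:reg} because $\frac\beta2(6r)^2\le s/2$.

\emph{Step 1: the update with frozen parameters.} The algorithm gives
\[
\theta_{t+1}=\Pi_\Theta\Big[\theta-\gamma\Big(h\hat v_0+\sum_iy_i\hat v_i\Big)\Big],\qquad y':=h\lambda_{t+1}=[y+\gamma\hat u]_+ .
\]
Let $d',U',\psi',X'$ be computed from $(\theta_{t+1},y')$ with the parameters $r,s,b$ of time $t$. Let $z$ be a nearest point to $\theta$ in $\cS(b-s)$. Projections are nonexpansive, so
\[
\tfrac12U'^2\le\tfrac12U^2+\gamma\Big\langle z-\theta,\,h\hat v_0+\sum_iy_i\hat v_i\Big\rangle+\gamma\,y^T\hat u+\gamma^2B^2 .
\]
Let $j$ attain the maximum in $\psi$. If $\psi>0$, keeping the index $j$ and using $\|\theta_{t+1}-\theta\|\le\gamma w$ gives $\psi'\ge\psi+\gamma\hat u_j-\gamma w$. If $\psi=0$, then $\psi'\ge\psi$. In both cases,
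\begin{equation}\label{eq:frozen}
r^2(X'-X)\le\gamma Z+\frac{\gamma sw}8+\gamma^2B^2,
\end{equation}
where
\[
Z=\Big\langle z-\theta,\,h\hat v_0+\sum_iy_i\hat v_i\Big\rangle+y^T\hat u-\frac s8\,\hat u_j\,\mathbb I\{\psi>0\}.
\]
Note that $|Z|\le B(\sqrt2\,U+r/8)\le9Br$. Hence $\chi_t=\gamma(Z-\E_tZ)/r^2$ has the stated range.

\emph{Step 2: the mean of $Z$.} By \eqref{eq:robust} and $\ell_i(z)\le b-s$,
\[
\E_t\hat u_i+\langle\E_t\hat v_i,z-\theta\rangle\le-0.4\,s .
\]
By \eqref{eq:cd}, $c(\theta)\le\bar b+\bar s$. Lemma~\ref{lem:eb} and $y\succeq0$ then give $\psi\ge[c(\theta)-b+s]_+\ge\sigma d$. If $\psi>0$, then $\ell_j(\theta)-b=\psi-y_j-s$. If $\psi=0$, then $d=0$. In both cases,
\[
\mathbb I\{\psi>0\}\,\E_t\hat u_j\ge\sigma d-\|y\|_1-1.1\,s .
\]
Combining these bounds with $h\le\sigma s/16$ and $U\le d+\|y\|_1$,
\begin{equation}\label{eq:mean}
\E_tZ+\frac{sw}8\le-\Big(\frac{\sigma s}8-h\Big)d-0.15\,s\|y\|_1+\frac s8(1.1\,s+h)\le-\frac{\sigma s}{16}U+0.146\,s^2 .
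\end{equation}

\emph{Step 3: changing the parameters.} Let $\epsilon=\sigma^2\gamma/2000$. By \eqref{eq:small}, $U'\le U+\sqrt2\gamma B\le7r$. By \eqref{eq:slow} and $s_{t+1}\le s$, the level $b-s$ decreases by at most $\sigma r\epsilon$. Applying Lemma~\ref{lem:eb} at the nearest point to $\theta_{t+1}$ in $\cS(b-s)$ gives $d_{t+1}\le d'+\epsilon r$. Also $y_{t+1}=(h_{t+1}/h)y'$, so $U_{t+1}\le U'+\epsilon r$ and
\[
\frac{U_{t+1}}{r_{t+1}}\le\frac{U'/r+\epsilon}{1-\epsilon}\le\frac{U'}r+8.1\,\epsilon .
\]
Each coordinate of $y'$ changes by at most $7\epsilon r$, and $b$ and $s$ by at most $\epsilon r$ each. Hence
\[
\frac{\psi_{t+1}}{r_{t+1}}\ge\frac{\psi_{t+1}}r\ge\frac{\psi'}r-9\epsilon .
\]
Since $X=\frac12(U/r)^2-\frac\sigma8\psi/r$, it follows that $X_{t+1}\le X'+60\epsilon=X'+0.03\,\sigma^2\gamma$.

Together with \eqref{eq:small}, \eqref{eq:frozen} and \eqref{eq:mean}, this yields
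\[
X_{t+1}\le X+\chi_t+\sigma^2\gamma\Big(-\frac U{16r}+0.146+0.005+0.03\Big).
\]
The three constants add up to less than $3/16$. The second inequality of the lemma follows from $\gamma\le10^{-4}$ and $|\chi_t|\le18\cdot10^{-4}$.
\end{proof}

To prove Remark~\ref{rem:robust}, it suffices to check \eqref{eq:robust}. Estimating $\ell_i$ at $\theta_{t+1}$ creates a bias of at most $\gamma w\le10^{-4}\sigma^2r\le s/10$. If $r\le\sigma/(72\beta)$ and the gradient bias is at most $\sigma/24$, then curvature and bias each contribute at most $s/4$ to the second inequality.

\subsection{Proof of Proposition~\ref{prop:funnel}: Confinement of the iterates}

Initially $y_{t_0}=0$, and $d_{t_0}\le2r_{t_0}$ by Lemma~\ref{lem:eb}, so $X_{t_0}\le2$. By \eqref{eq:cd} and \eqref{eq:XU}, it suffices to show that $X_t\le16$ for all $t\le T$.

Suppose $t$ is the first time with $X_t>16$, and let $k-1$ be the last earlier time with $X_{k-1}\le8$. Then $X_k\le9$ by Lemma~\ref{lem:drift}, and $8<X_j\le16$ for $k\le j<t$. For these $j$ we have $U_j>4r_j$. The lemma therefore gives
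\begin{equation}\label{eq:exc}
\sum_{j=k}^{t-1}\Big(\chi_j-\frac{\sigma^2\gamma_j}{16}\Big)\ge X_t-X_k>7 .
\end{equation}

Now fix a deterministic $k$ and let $\vartheta=\frac13\log\frac{k+2}\delta$. For $j\ge k$, \eqref{eq:size} implies $\vartheta\le\sigma^2r_j^2/(2592\,m\gamma_j)$. By Hoeffding's lemma,
\[
\log\E_je^{\vartheta\chi_j}\le\frac{162\,m\,\vartheta^2\gamma_j^2}{r_j^2}\le\frac{\vartheta\sigma^2\gamma_j}{16}.
\]
So the exponential of $\vartheta$ times the sum in \eqref{eq:exc} is a supermartingale in $t$. By Ville's inequality, the sum ever exceeds $7$ with probability at most $e^{-7\vartheta}\le\delta/(k+2)^2$. A union bound over $k\ge1$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:feas}: Near-feasibility}

For (a), we have $h_t=t^{-(a-a')/2}$ and $\gamma_t=t^{-(a+a')/2}$. If $a<3a'$, take $r_t=16h_t/\sigma^2$. Otherwise, take $r_t=t^{-e}$ with $0<e<(a+a')/4$, which then also gives $e<(a-a')/2$. In both cases $r_t$ decays with a smaller exponent than $\sqrt{\gamma_t}$, and \eqref{eq:size} and $r_t\le\bar r$ hold for large $t$. The left side of \eqref{eq:slow} is at most $1/t=o(\gamma_t)$. Proposition~\ref{prop:funnel} thus applies with $T=\infty$ once $t_0$ is large.

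For (b), apply the proposition with $r_t=\max\{r,\ \bar r(1-\sigma^2\gamma/2000)^t\}$.\qed

\subsection{Proof of Lemma~\ref{lem:descent}: Descent of an averaged envelope}

Let Assumptions~\ref{as:reg}--\ref{as:cq} hold, with $\bar b=1$ in case (W), and use \eqref{eq:sched}. Then $h_t=t^{-1/5}$ and $\gamma_t=t^{-3/5}$. Put
\[
\Lambda=\frac{96\sqrt m}{\sigma^2},\qquad\tau=\frac1{2\beta(1+\Lambda)},\qquad e_t=t^{-2/5}\sqrt{\log(t/\delta)} .
\]
From here on, $C$ denotes constants that depend only on $m,\beta,\sigma$ and, later, $K$. We take $t_0\ge64$ large enough that $h_{t_0}<\tau$ and $2\alpha_{t_0}<\tau$.

In both cases, $|b_{t+1}-b_t|\le3/t=o(r_t\gamma_t)$ and $c(\theta_{t_0})\le b_{t_0}$. So for large $t_0$, Proposition~\ref{prop:funnel} applies with $\delta/4$. With probability at least $1-\delta/4$, for all $t\ge t_0$,
\begin{equation}\label{eq:good}
c(\theta_t)\le b_t+6r_t,\qquad\|\lambda_t\|\le96/\sigma^2,\qquad\|\lambda_t\|_1\le\Lambda .
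\end{equation}
Pathwise inequalities below are understood on this event. Let $I_t$ be the indicator that \eqref{eq:good} holds up to time $t$. Set $t_1=t_0$ under (S) and $t_1=3t_0$ under (W). For $t\ge t_1$, the level $b_t$ equals $0$ or $-6r_t$, respectively, and is nondecreasing.

\paragraph{The envelope.} Define
\[
\Phi_t(z)=\ell_0(z)+\Lambda[c(z)-b_t]_+=\max_{\mu\succeq0,\ \|\mu\|_1\le\Lambda}\ \ell_0(z)+\mu^T(\ell(z)-b_t\one).
\]
This function is $(1+\Lambda)$-Lipschitz on $\Theta$, and $\Phi_t+\frac1{4\tau}\|\cdot\|^2$ is convex there. Also, $\Phi_{t+1}\le\Phi_t$ for $t\ge t_1$. Let
\[
M_t=\min_{z\in\Theta}\ \Phi_t(z)+\frac1{2\tau}\|z-\theta_t\|^2,
\]
with minimizer $z_t$, and put $R_t=\|z_t-\theta_t\|^2$. Comparing with $z=\theta_t$ gives $\sqrt{R_t}\le2\tau(1+\Lambda)\le1$. The same bound holds if $\tau$ is replaced by a smaller number.

\paragraph{A one-step inequality.} Expand the squares in both updates, and use $h_{t+1}\le h_t$, $h_t^2\eta_t=\alpha_t$, and the fact that $\nabla_\theta L(\cdot,\lambda_t)$ is $\frac1{2\tau}$-Lipschitz. For every $z\in\Theta$, this gives
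\begin{multline}\label{eq:basic}
\tfrac12\|\theta_{t+1}-z\|^2+\tfrac12\|y_{t+1}\|^2\le\tfrac12\|\theta_t-z\|^2+\tfrac12\|y_t\|^2\\
+\alpha_t\Big[\ell_0(z)+\lambda_t^T(\ell(z)-b_t\one)-\ell_0(\theta_t)+\frac{\|z-\theta_t\|^2}{4\tau}+C\eta_t+\zeta_t(z)\Big],
\end{multline}
where
\[
\zeta_t(z)=I_t\Big[\Big\langle\hat v_{t,0}+\sum_i\lambda_{t,i}\hat v_{t,i}-\nabla_\theta L(\theta_t,\lambda_t),\,z-\theta_t\Big\rangle+\lambda_t^T\big(\hat\ell_t-\ell(\theta_t)\big)\Big].
\]
The function $\zeta_t$ is affine. If $z$ is $\mathcal F_t$-measurable and $I_t\|z-\theta_t\|\le1$, then $\zeta_t(z)$ is a martingale difference bounded by $C$.

\begin{lemma}\label{lem:descent}
There are random variables $\cE_t$ and martingale differences $\bar\zeta_t$ with $|\bar\zeta_t|\le C$ such that the following holds with probability at least $1-\delta/2$. The bounds \eqref{eq:good} hold, and for all $t\ge t_1$ we have $|\cE_t|\le C$, $\ \cE_t\ge M_t-Ce_t$, and
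\begin{equation}\label{eq:descent}
\cE_{t+1}\le\cE_t-\alpha_t\Big[\frac{\cE_t-M_t}\tau+\frac{R_t}{8\tau^2}\Big]+C\alpha_te_t+\alpha_t\bar\zeta_t .
\end{equation}
Under (S), moreover, $\cE_{t_0}\le\ell_0(\theta_{t_0})$.
\end{lemma}

\begin{proof}
Let $q_t=2\alpha_t/\tau<1$. Let $Q_{t_1}$ be the point mass at a nearest point to $\theta_{t_1}$ in $\cS(b_{t_1})$. Obtain $Q_{t+1}$ from $Q_t$ by scaling it by $1-q_t$ and adding mass $q_t$ at $\theta_t$. Define
\begin{gather*}
\bar\theta_t=\int z\,dQ_t(z),\qquad A_t=\int\ell_0\,dQ_t,\qquad W_t=\int\|\theta_t-z\|^2dQ_t(z),\\
V_t=A_t+\frac{W_t}{2\tau},\qquad Y_t=\frac{\|y_t\|^2}{2\tau},\qquad\cE_t=\frac{M_t+V_t}2+Y_t .
\end{gather*}
As long as $I_t=1$, Lemma~\ref{lem:eb} gives $W_{t_1}\le1$, and Minkowski's inequality gives
\[
\sqrt{W_{t+1}}\le\sqrt{(1-q_t)W_t}+\alpha_t(1+\Lambda)\le(1-q_t/2)\sqrt{W_t}+q_t/2 .
\]
Hence $\|\bar\theta_t-\theta_t\|^2\le W_t\le1$ and $|\cE_t|\le C$. Also $Y_t\le Ch_t^2\le Ce_t$. Under (S), $M_{t_0}\le V_{t_0}=\ell_0(\theta_{t_0})$ and $Y_{t_0}=0$, which proves the last claim.

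\emph{Step 1: the averaged violation.} For $t_1\le k<t$, step $k$ contributes mass $p_{t,k}=q_k\prod_{j=k+1}^{t-1}(1-q_j)$ to $Q_t$. These weights are nondecreasing in $k$, because $q_k/q_{k+1}\le1+1/k$ and $q_{k+1}\ge1/(k+1)$. The dual update gives $\hat\ell_{k,i}-b_k\le(\lambda_{k+1,i}-\lambda_{k,i})/\eta_k$. Since $b_k\le b_t$ and the initial atom lies in $\cS(b_t)$,
\[
\int(\ell_i-b_t)\,dQ_t\le\sum_k\frac{p_{t,k}}{\eta_k}(\lambda_{k+1,i}-\lambda_{k,i})+\sum_kp_{t,k}\big(\ell_i(\theta_k)-\hat\ell_{k,i}\big).
\]
The ratios $p_{t,k}/\eta_k$ are nondecreasing and $0\le\lambda_{k,i}\le\Lambda$. Summation by parts therefore bounds the first sum by $\Lambda q_{t-1}/\eta_{t-1}\le Ce_t$. For the second sum, note that $\sum_kp_{t,k}^2\le q_{t-1}$ and apply Azuma's inequality with $\delta'=\delta/(4mt^2)$. Outside a further event of probability $\delta/4$,
\begin{equation}\label{eq:avg}
\int(\ell_i-b_t)\,dQ_t\le Ce_t\qquad\text{for all }t\ge t_1\text{ and }i\ge1 .
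\end{equation}

\emph{Step 2: comparison with the envelope.} Let $W'=W_t-\|\bar\theta_t-\theta_t\|^2$ be the variance of $Q_t$. Smoothness gives $\ell_i(\bar\theta_t)\le\int\ell_i\,dQ_t+\frac\beta2W'$ for $i=0,\dots,m$. With \eqref{eq:avg}, we get $\Phi_t(\bar\theta_t)\le A_t+W'/(4\tau)+Ce_t$. Using $\bar\theta_t$ in the definition of $M_t$ shows that $M_t\le V_t+Ce_t$. Thus $\cE_t\ge M_t-Ce_t$.

\emph{Step 3: three increments.} Apply \eqref{eq:basic} with $z=z_t$. The first two terms in its bracket add up to at most $\Phi_t(z_t)=M_t-R_t/(2\tau)$. Since $\Phi_{t+1}\le\Phi_t$,
\[
M_{t+1}+Y_{t+1}\le M_t+Y_t+\frac{\alpha_t}\tau\Big[M_t-\ell_0(\theta_t)-\frac{R_t}{4\tau}+Ce_t+\zeta_t(z_t)\Big].
\]
Next, let $\tilde W=\int\|\theta_{t+1}-z\|^2dQ_t(z)$. Then $\tilde W\ge W_t-C\alpha_t$, so
\[
W_{t+1}=(1-q_t)\tilde W+q_t\|\theta_{t+1}-\theta_t\|^2\le\tilde W-q_tW_t+C\alpha_t^2 .
\]
Integrating \eqref{eq:basic} against $Q_t$ and using \eqref{eq:avg} now gives
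\[
\frac{W_{t+1}}{2\tau}+Y_{t+1}\le\frac{W_t}{2\tau}+Y_t+\frac{\alpha_t}\tau\Big[A_t-\ell_0(\theta_t)-\frac{3W_t}{4\tau}+Ce_t+\zeta_t(\bar\theta_t)\Big].
\]
Finally, $A_{t+1}=A_t+\frac{2\alpha_t}\tau\big(\ell_0(\theta_t)-A_t\big)$.

When the three relations are added, the terms $\ell_0(\theta_t)$ cancel. Moreover,
\[
M_t-A_t-\frac{3W_t}{4\tau}\le M_t-V_t=-2(\cE_t-M_t)+2Y_t .
\]
Dividing by two proves \eqref{eq:descent} with $\bar\zeta_t=(\zeta_t(z_t)+\zeta_t(\bar\theta_t))/(2\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kkt}: Convergence to KKT points}

Under (S), $\Phi_t=\Phi$ does not depend on $t$. So $M_t=M(\theta_t)$ and $z_t=z(\theta_t)$, where $M$ is the Moreau envelope of $\Phi$ over $\Theta$ and $z(\cdot)$ is its proximal map. This map is $2$-Lipschitz because $\Phi+\frac1{4\tau}\|\cdot\|^2$ is convex.

The series $\sum_t\alpha_te_t$ and $\sum_t\alpha_t^2$ converge. Sum \eqref{eq:descent}, use $\cE_t-M_t\ge-Ce_t$, and apply Azuma's inequality with $\delta'=\delta/4$. With probability at least $1-\delta$,
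\begin{equation}\label{eq:sum}
M(\theta_t)+\sum_{k=t_0}^{t-1}\frac{\alpha_kR_k}{8\tau^2}\le\ell_0(\theta_{t_0})+\epsilon(t_0)\qquad\text{for all }t\ge t_0,
\end{equation}
where $\epsilon(t_0)$ is deterministic and tends to $0$ as $t_0\to\infty$.

(a) Since $M\ge-1$, the series $\sum_k\alpha_kR_k$ converges. Step $k$ changes $\sqrt{R_k}$ by at most $3(1+\Lambda)\alpha_k$. If $\sqrt{R_t}\ge2\varepsilon$, then $\sqrt{R_k}\ge\varepsilon$ until the subsequent step sizes add up to $\varepsilon/(3+3\Lambda)$. They eventually do, because $\sum_k\alpha_k=\infty$. The tail of the series from $t$ is then at least $\varepsilon^3/(3+3\Lambda)$. This can happen for only finitely many $t$, so $R_t\to0$.

Every limit point $\theta$ thus satisfies $z(\theta)=\theta$, and it is feasible by \eqref{eq:good}. The optimality condition for $z(\theta)$ gives $|\nabla_\theta L(\theta,\mu)|_\theta=0$ for some $\mu$ that attains the maximum defining $\Phi(\theta)$. Since $\theta$ is feasible, such a $\mu$ has $\mu^T\ell(\theta)=0$. Hence $\theta$ is a KKT point.

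(b) Let $\theta\in\Theta$ be close to $\theta^\star$, and let $\hat\theta$ be its nearest feasible point. Lemma~\ref{lem:eb} gives
\[
\Phi(\theta)\ge\ell_0(\hat\theta)+(\Lambda\sigma-1)\|\theta-\hat\theta\| .
\]
Since $\Lambda\sigma>1$, the point $\theta^\star$ is a strict local minimizer of $\Phi$. It follows that $z(\theta^\star)=\theta^\star$. By continuity of $z(\cdot)$, it is also a strict local minimizer of $M$, with value $\ell_0(\theta^\star)$.

Choose $\varrho,\varepsilon>0$ so that $\theta^\star$ is the only KKT point within distance $2\varrho$, and $M(\theta)\ge\ell_0(\theta^\star)+2\varepsilon$ for all $\theta\in\Theta$ with $\varrho\le\|\theta-\theta^\star\|\le2\varrho$. Start within distance less than $\min\{\varrho,\varepsilon\}$ of $\theta^\star$. Take $t_0$ so large that $\epsilon(t_0)<\varepsilon$ and $(1+\Lambda)\alpha_{t_0}<\varrho$. By \eqref{eq:sum} the iterates never enter this shell, and their steps are too short to jump over it. Part (a) now gives $\theta_t\to\theta^\star$.\qed

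\subsection{Proofs of Proposition~\ref{prop:suff} and Lemma~\ref{lem:train}: The landscape condition}

\emph{Proposition~\ref{prop:suff}(a).} For a probability vector $w$ on $\{0,\dots,m\}$, let $F_w=\sum_iw_i\ell_i$. The pairs $(\theta,w)$ with $F_w(\theta)-\min F_w\ge\rho$ form a compact set. On it, the lower semicontinuous function $|\nabla F_w(\theta)|_\theta$ is positive, hence at least some $\varepsilon\in(0,1]$. Since $F_w-\min F_w\le2$, we get
\[
F_w(\theta)\le\min F_w+(2/\varepsilon)\,|\nabla F_w(\theta)|_\theta+\rho
\]
for all $\theta$ and $w$. Take $w=(1,\lambda)/(1+\|\lambda\|_1)$ and multiply by $1+\|\lambda\|_1$.

\emph{Proposition~\ref{prop:suff}(b).} Lipschitz continuity and convexity give
\[
L(\theta',\lambda)+M\nu(1+\|\lambda\|_1)\ge L(\theta,\lambda)+\langle\nabla_\theta L(\theta,\lambda),v\rangle .
\]
Every $n\in N_\Theta(\theta)$ has $\langle n,v\rangle\le0$, so the last term is at least $-K|\nabla_\theta L(\theta,\lambda)|_\theta$. Take the infimum over $\theta'$.

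\emph{Lemma~\ref{lem:train}.} Averaging the Lagrangian over $\pi$ gives $g(\lambda)\le1-\xi\|\lambda\|_1$. Note also that $\xi\le1$. Let $w$ be a probability vector on the maximizing indices at $\theta$. Put $\lambda=nw$ in \eqref{eq:dom}, divide by $n$, and let $n\to\infty$. This gives
\[
c(\theta)\le-\xi+\rho+K\Big|\sum_iw_i\nabla\ell_i(\theta)\Big|_\theta .
\]
If $c(\theta)>-\xi/4$, the last term is at least $\xi/4$, which proves the first claim. For the second, use $D^\star\ge g(0)\ge-1$ to obtain
\[
g(\lambda)+\rho\|\lambda\|_1=\Big(1-\frac\rho\xi\Big)g(\lambda)+\frac\rho\xi\big(g(\lambda)+\xi\|\lambda\|_1\big)\le D^\star+\frac{2\rho}\xi ,
\]
and add $\rho\le\rho/\xi$.\qed

\subsection{Proof of Theorem~\ref{thm:opt}: Near-optimality of the last iterate}

By Lemma~\ref{lem:train}, Lemma~\ref{lem:descent} applies. The feasibility claims follow from \eqref{eq:good}. Write $D_\rho=D^\star+3\rho/\xi$.

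\subsubsection{Near-optimality of the envelope}

The optimality condition for $z_t$ gives a $\mu\succeq0$ with $\|\mu\|_1\le\Lambda$ such that
\[
\Phi_t(z_t)=L(z_t,\mu)-b_t\|\mu\|_1,\qquad|\nabla_\theta L(z_t,\mu)|_{z_t}\le\sqrt{R_t}/\tau .
\]
For $t\ge t_1$ we have $|b_t|\le Ch_t$ and $R_t\le\sqrt{R_t}$. By \eqref{eq:dom} and Lemma~\ref{lem:train}, $M_t\le D_\rho+C\sqrt{R_t}+Ch_t$. Young's inequality then gives
\[
h_t(M_t-D_\rho)\le\frac{R_t}{8\tau^2}+Ch_t^2 .
\]
Since $h_t\le1/\tau$ and $\cE_t-M_t\ge-Ce_t$, we also have
\[
h_t(\cE_t-M_t)\le\frac{\cE_t-M_t}\tau+Ce_t .
\]
Insert both bounds in \eqref{eq:descent} and use $\alpha_th_t=1/t$. With $\Delta_t=\cE_t-D_\rho$, the result is
\[
t\,\Delta_{t+1}\le(t-1)\,\Delta_t+t^{1/5}\big(Ce_t+\bar\zeta_t\big).
\]
Sum this from $t_1$. By Azuma's inequality with $\delta'=\delta/(4t^2)$, the noise accumulated up to time $t$ is at most $Ct^{7/10}\sqrt{\log(t/\delta)}$. This holds for all $t$ outside an event of probability $\delta/4$. Therefore
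\begin{equation}\label{eq:env}
M_t\le\cE_t+Ce_t\le D_\rho+C\Big(t^{-1/5}\sqrt{\log(t/\delta)}+\frac{t_0}t\Big)\qquad\text{for all }t\ge t_1 .
\end{equation}

\subsubsection{From the envelope to the iterate}

For $t<2t_1$, \eqref{eq:opt} is trivial because $\ell_0-D^\star\le2$. Fix $T\ge2t_1$. We shrink the parameter of the envelope as time approaches $T$. For $k\le T$, let
\[
\tau_k=\min\Big\{\tau,\ h_T+\frac12\sum_{j=k}^{T-1}\alpha_j\Big\},
\]
and let $k_0$ be the largest $k$ with $\tau_k=\tau$. Then $T-k_0\le T^{4/5}+1\le T/2$, so $k_0\ge T/2\ge t_1$. For $k_0\le k\le T$ we have $h_k\le2h_T$ and $\alpha_k\le2\alpha_T$. Define
\[
H_k=\min_{z\in\Theta}\ \Phi_k(z)+\frac{\|z-\theta_k\|^2+\|y_k\|^2}{2\tau_k},
\]
with $\mathcal F_k$-measurable minimizer $z'_k$, and let $R'_k=\|z'_k-\theta_k\|^2\le1$. Because $\theta_k$ itself is nearly feasible,
\[
\Phi_k(z'_k)+\frac{R'_k}{2\tau_k}\le\Phi_k(\theta_k)\le\ell_0(\theta_k)+Ch_T .
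\]
Put $\omega_k=\alpha_k/\tau_{k+1}$. Use $z'_k$ in the definition of $H_{k+1}$ and apply \eqref{eq:basic}. Since $\tau_k\le\tau$, this gives
\[
H_{k+1}\le H_k+\Big(\frac1{2\tau_{k+1}}-\frac1{2\tau_k}\Big)\big(R'_k+\|y_k\|^2\big)+\omega_k\Big[-\frac{R'_k}{4\tau_k}+Ch_T+\zeta_k(z'_k)\Big].
\]
As $\tau_k-\tau_{k+1}\le\alpha_k/2$, the first parenthesis is at most $\omega_k/(4\tau_k)$. So the terms in $R'_k$ have a nonpositive sum. Also $\|y_k\|^2/\tau_k\le Ch_T$. Hence
\[
H_{k+1}\le H_k+\omega_k\big(Ch_T+\zeta_k(z'_k)\big).
\]

For $k_0\le k<T$ we have $\tau_{k+1}\ge\max\{h_T,\,(T-k)\alpha_T/2\}$, so $\omega_k\le\min\{2h_T^3,\,4/(T-k)\}$. It follows that $\sum_k\omega_k\le C\log T$ and $\sum_k\omega_k^2\le Ch_T^3\log T\le Ch_T^2$. Apply Azuma's inequality with $\delta'=\delta/(4T^2)$. Outside an event of probability $\delta/4$, for every $T\ge2t_1$,
\[
H_T\le H_{k_0}+Ch_T\log(T/\delta).
\]
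At one end, $H_{k_0}\le M_{k_0}+Ch_T^2$. At the other, $\tau_T=h_T$ and $\Phi_T$ is $(1+\Lambda)$-Lipschitz, so
\[
H_T\ge\Phi_T(\theta_T)-\tfrac12(1+\Lambda)^2h_T\ge\ell_0(\theta_T)-Ch_T .
\]
Combining these inequalities with \eqref{eq:env} at time $k_0\ge T/2$ proves \eqref{eq:opt}. The excluded events have total probability at most $\delta$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}: Tightness}

Let $x_t=\lambda_t-1$ and $\varrho_t=\min\{1,h_{t_0}\}\min\{1,h_t/h_{t_0}\}$. Then $\varrho_t\le\min\{1,h_t\}$, and monotonicity of $h_t$ gives $\varrho_{t+1}/\varrho_t=\min\{1,h_{t+1}/h_t\}$. Moreover, $\sum_t\gamma_t\varrho_t=\infty$. Indeed, $\gamma_t\varrho_t$ is a constant multiple of $\alpha_t$ if $h_t$ is nonincreasing, and at least a constant multiple of $\eta_t$ otherwise.

Before projection, one step reads
\[
\theta'=\theta_t-\gamma_th_tx_t,\qquad h_tx'=h_tx_t+\gamma_t\theta_t .
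\]
We claim that for all $t$,
\begin{equation}\label{eq:inv}
\theta_t^2+h_t^2x_t^2\ge\varrho_t^2 .
\end{equation}
This holds initially, since $x_{t_0}=-1$. An unprojected step multiplies the left side by $1+\gamma_t^2$, and replacing $h_t$ by $h_{t+1}$ multiplies it by at least $(\varrho_{t+1}/\varrho_t)^2$. If a projection is active, then $|\theta_{t+1}|=1$ or $x_{t+1}=-1$, and the claim holds again.

Suppose that $\theta_t<\varrho_t/2$ from some time on, and consider only such times. By \eqref{eq:inv}, $\theta_t\ge0$ then implies $h_t|x_t|\ge\frac{\sqrt3}2\varrho_t$.
\begin{itemize}
\item Suppose $\theta_t\ge0$ and $x_t<0$. Then $\theta$ increases by at least $\frac{\sqrt3}2\gamma_t\varrho_t$, and $x$ stays negative because $\gamma_t\le1$. This repeats forever, which is impossible.
\item Suppose $\theta_t<0$ and $x_t<0$. While $\theta$ is negative, $x$ does not increase, and step $k$ raises $\theta$ by at least $\alpha_k|x_t|$. So the previous case is eventually reached.
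\item Hence $x_t\ge0$ at all these times, and $\theta_t$ is nonincreasing. If $\theta_t$ were ever negative, $\sum_k\eta_k=\infty$ would make $x$ negative. So $\theta_t\ge0$ throughout, yet it decreases by at least $\frac{\sqrt3}2\gamma_t\varrho_t$ at each step. This is impossible too.
\end{itemize}
This proves the first claim.

For the second, let $h_t$ be nonincreasing, so that $\varrho_t=\varepsilon h_t$ for a constant $\varepsilon\in(0,1]$. Suppose that $|x_t|\le\varepsilon/2$ from some time on. By \eqref{eq:inv}, $|\theta_t|\ge\frac{\sqrt3}2\varrho_t$, while each step moves $\theta_t$ by at most $\varrho_t/2$. The sign of $\theta_t$ is therefore constant. Then $x_t$ moves in a fixed direction by at least $\frac{\sqrt3}2\varepsilon\gamma_t$ per step. Since $\sum_t\gamma_t=\infty$, this is a contradiction.\qed

\end{document}
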